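\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bphi}{\mathbb{B}^{(\varphi)}}

\title{Cram\'er--Rao Type Bounds for Generalized Exponential Families:\\ A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhadumia and Kumar recently derived a Cram\'er--Rao Lower Bound (CRLB) from Bregman divergence and characterized its attainment by generalized exponential families. We give a short, self-contained proof of the bound and of the characterization. It compares two linear spaces, one spanned by the constants and the estimator, the other by the constants and the generalized scores. Least squares gives the bound and shows that equality means that the first space lies in the second. Interpolation shows that the model is a generalized exponential family when the second lies in the first. A count of dimensions connects the two inclusions. The proof treats finite, countable and continuous supports together, for any number of parameters. It uses no information geometry, evaluates neither side of the bound on the family, and needs one continuous derivative in the parameter instead of two.
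\end{abstract}

\section{Introduction}

Let $\mu$ be a $\sigma$-finite measure on a space $\cX$, for instance counting measure or Lebesgue measure. Consider probability densities $\{p_\theta:\theta\in\Theta\}$ with respect to $\mu$, indexed by an open set $\Theta\subseteq\mathbb{R}^k$. Here $p_\theta$ is the joint density of the whole sample $X=(X_1,\ldots,X_n)$, whose coordinates may be dependent. We write $\partial_j=\partial/\partial\theta_j$ and $\nabla=[\partial_1,\ldots,\partial_k]^\top$. Fix a strictly convex, twice differentiable function $\varphi$ on $(0,\infty)$.

\begin{definition}[$\Bphi$-family \cite{DK}]
The model is a $\Bphi$-family with statistic $T:\cX\to\mathbb{R}^k$ if
\[
\varphi'(p_\theta(x))=C(x)+Z(\theta)+\lambda(\theta)^\top T(x)
\]
for a function $C:\cX\to\mathbb{R}$ and $C^1$ maps $Z:\Theta\to\mathbb{R}$ and $\lambda:\Theta\to\mathbb{R}^k$.
\end{definition}

The choice $\varphi'(t)=\log t$ gives the exponential families. The choice $\varphi'(t)=(t^\alpha-1)/\alpha$ gives power-law families, among them the multivariate Student $t$-distributions.

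Under regularity conditions, the usual CRLB is attained precisely on exponential families \cite{Wijsman,MPW}. Naudts \cite[Th.~1]{Naudts04} generalized the bound by taking the variance under a second, \emph{escort}, distribution. He verified equality for his $\phi$-exponential families by computing each term (see also \cite[Prop.~6]{Naudts08}), and left the converse aside.

Dhadumia and Kumar \cite{DK} obtained an escort bound, the $\varphi$-CRLB, from the Bregman divergence of $\varphi$. Their main result consists of this bound with its equality condition \cite[Ths.~2 and~4]{DK} and the statement that an estimator attains it if and only if it is the statistic of a $\Bphi$-family \cite[Th.~6]{DK}. They prove the bound by information geometry for finite support and by the Cauchy--Schwarz inequality in general. Dhadumia \cite{D} has extended both derivations to $(h,\tau)$-divergences. The proof of the characterization in \cite{DK} is written for $k=1$. One direction integrates the equality condition in $\theta$, and the other computes the escort mean and the information of the family.

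\emph{Can both directions be obtained, for every $k$, without these calculations?} We show that they can, because attainment and the $\Bphi$ form are opposite inclusions between the same two finite-dimensional spaces.

The tools have classical sources. Projection onto the scores, or the equivalent block-matrix argument, is a standard proof of the usual CRLB; see \cite[Sec.~5a]{Rao} and \cite[Sec.~3]{Krishnan}. The escort version of the projection is written down in \cite[Eq.~(30)]{Naudts04} for another purpose, and a projection of gradients is used for finite support in \cite[Cor.~1]{DK}. Classical attainment is read as a statement about the span of the scores in \cite[Sec.~3.5]{AN} and \cite{Vos}. The use of a countable dense set of parameters and of finitely many sample points comes from Wijsman's one-parameter argument \cite{Wijsman}, as presented in \cite[Th.~3.4.2]{BD}. There the points serve to show that the coefficients of the score are continuous, so that they can be integrated. Here they define $Z$ and $\lambda$ directly.

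Section~\ref{sec:bound} proves the bound and its equality condition. Section~\ref{sec:attain} proves the characterization and deduces the results of \cite{DK} on covariance and sufficiency. Section~\ref{sec:summary} compares the argument with the earlier ones. Two examples on the exact form of the characterization are given in the Appendix.

\section{The Generalized Cram\'er--Rao Inequality using Least Squares}\label{sec:bound}

The support $\cX_\theta=\{p_\theta>0\}$ may depend on $\theta$ in this section. Integrals are over $\cX_\theta$, and ``a.e.'' refers to $\mu$ on $\cX_\theta$. As in \cite{DK}, we suppose that the score $u_\theta=\nabla\log p_\theta$ exists a.e.\ and that the measure
\[
d\rho_\theta\coloneqq\frac{d\mu}{\varphi''(p_\theta)}
\]
has finite total mass $W(\theta)$. Its density is then positive and finite a.e., so $\rho_\theta$ and $\mu$ have the same null sets in $\cX_\theta$. The $\varphi$-escort distribution is $\rho_\theta/W(\theta)$. We write $\E_{\varphi,\theta}$ and $V_{\varphi,\theta}$ for mean and covariance matrix under it, and $\E_\theta$ and $V_\theta$ for those under $p_\theta$. The generalized score and the $\varphi$-Fisher information matrix (denoted $G_n^{(\varphi)}$ in \cite{DK}) are
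\[
s_\theta\coloneqq\nabla\varphi'(p_\theta)=p_\theta\,\varphi''(p_\theta)\,u_\theta,
\qquad
G(\theta)\coloneqq\E_\theta[s_\theta u_\theta^\top].
\]

Let $\hat r:\cX\to\mathbb{R}^k$ be an unbiased estimator of a differentiable function $r(\theta)$, with Jacobian $J(\theta)=[\partial_jr_i(\theta)]_{i,j=1}^k$. The regularity conditions of \cite{DK} require, for every $\theta$:
\begin{itemize}
\item[I.] $\int\nabla p_\theta\,d\mu=0$.
\item[II.] $\int\hat r\,(\nabla p_\theta)^\top d\mu=J(\theta)$.
\item[III.] The components of $\hat r$ and $s_\theta$ lie in $L^2(\rho_\theta)$.
\item[IV.] $G(\theta)$ is positive definite.
\end{itemize}
Conditions I and II express differentiation under the integral sign. The two subspaces of $L^2(\rho_\theta)$ that we compare are
\[
\cR\coloneqq\operatorname{span}\{1,\hat r_1,\ldots,\hat r_k\},
\qquad
\cS_\theta\coloneqq\operatorname{span}\{1,s_{\theta,1},\ldots,s_{\theta,k}\}.
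\]

\begin{theorem}[$\varphi$-CRLB]\label{thm:bound}
Under I--IV, for each $\theta\in\Theta$,
\begin{equation}\label{eq:bound}
V_{\varphi,\theta}[\hat r]\succeq\frac{1}{W(\theta)}\,J(\theta)G(\theta)^{-1}J(\theta)^\top
\end{equation}
in the positive semi-definite order. Moreover $\dim\cS_\theta=k+1$, and the following are equivalent:
\begin{itemize}
\item[(i)] equality holds in \eqref{eq:bound};
\item[(ii)] $\hat r-\E_{\varphi,\theta}[\hat r]=J(\theta)G(\theta)^{-1}s_\theta$ a.e.;
\item[(iii)] $\cR\subseteq\cS_\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\theta$ and drop it from the notation. Since $s\,d\rho=\nabla p\,d\mu$, conditions I and II and the definition of $G$ read
\[
\int s\,d\rho=0,\qquad\int\hat r\,s^\top d\rho=J,\qquad\int ss^\top d\rho=G.
\]
Thus $1,s_1,\ldots,s_k$ have the invertible Gram matrix $\operatorname{diag}(W,G)$, and $\dim\cS=k+1$.

Project each component of $\hat r$ onto $\cS$ to write
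\[
\hat r=m+As+e,
\]
with $m\in\mathbb{R}^k$, $A\in\mathbb{R}^{k\times k}$ and each component of $e$ orthogonal to $\cS$. Integrating against $1$ and against $s^\top$ gives $m=\E_\varphi[\hat r]$ and $J=AG$. By orthogonality,
\[
W\,V_\varphi[\hat r]=\int(As+e)(As+e)^\top d\rho=JG^{-1}J^\top+\int ee^\top d\rho .
\]
The last matrix is positive semi-definite, which proves \eqref{eq:bound}. Its trace is $\int|e|^2d\rho$, so (i) says that $e=0$ a.e. So do (ii) and (iii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:bound} contains \cite[Th.~4]{DK}. For a fixed finite support, I--III are automatic, and we recover \cite[Th.~2 and Prop.~2]{DK}. Taking $\varphi''(t)=t^{\alpha-1}$ gives the $\alpha$-CRLB \cite[Ths.~3 and~5]{DK}, and $\alpha=0$ gives the usual CRLB.
\end{remark}

\section{Attainment of the $\varphi$-CRLB by Counting Dimensions}\label{sec:attain}

We say that $\hat r$ \emph{attains} the $\varphi$-CRLB if equality holds in \eqref{eq:bound} for every $\theta$. The characterization involves three more conditions:
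\begin{itemize}
\item[V.] $\cX_\theta=\cX$ for all $\theta$.
\item[VI.] For each $x$, the map $\theta\mapsto\varphi'(p_\theta(x))$ is $C^1$.
\item[VII.] $V_{\varphi,\theta}[\hat r]$ is positive definite for all $\theta$.
\end{itemize}
These are the conditions of \cite{DK}, except that VI asks there for $C^2$. Under V, all the measures $\rho_\theta$ have the same null sets, so $\cR$ does not depend on $\theta$. Condition VII says that no nontrivial linear combination of the $\hat r_i$ is constant a.e., that is, $\dim\cR=k+1$.

\begin{theorem}\label{thm:family}
Assume I--V, and consider the representation
\begin{equation}\label{eq:family}
\varphi'(p_\theta(x))=C(x)+Z(\theta)+\lambda(\theta)^\top\hat r(x),
\end{equation}
with $Z$ and $\lambda$ of class $C^1$, for all $x$ outside a null set that does not depend on $\theta$.
\begin{itemize}
\item[(a)] If \eqref{eq:family} holds, then $\hat r$ attains the $\varphi$-CRLB. In addition, VII holds and the Jacobian $R(\theta)=[\partial_j\lambda_i(\theta)]_{i,j=1}^k$ is invertible.
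\item[(b)] If VI and VII hold and $\hat r$ attains the $\varphi$-CRLB, then a representation \eqref{eq:family}, with $R(\theta)$ invertible, holds on each connected component of $\Theta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Differentiating \eqref{eq:family} gives $s_\theta=\nabla Z(\theta)+R(\theta)^\top\hat r$, so $\cS_\theta\subseteq\cR$. Since
\[
\dim\cS_\theta=k+1\geq\dim\cR,
\]
the two spaces coincide. This gives VII and, by Theorem~\ref{thm:bound}, attainment. If $R(\theta)b=0$, then $b^\top s_\theta$ is constant a.e., and $\dim\cS_\theta=k+1$ forces $b=0$.

(b) Now $\cR\subseteq\cS_\theta$ by Theorem~\ref{thm:bound} and $\dim\cR=k+1$ by VII, so the spaces again coincide. Hence each $s_{\theta,j}$ is a.e.\ an affine function of $\hat r$. Discarding countably many null sets leaves a set $\cX_0$ on which this holds at every point, for all $j$ and all $\theta\in\Theta\cap\mathbb{Q}^k$.

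By VII, $\hat r(\cX_0)$ lies in no affine hyperplane. Choose $x_0,\ldots,x_k\in\cX_0$ with $\hat r(x_0),\ldots,\hat r(x_k)$ affinely independent, and define $Z(\theta)$ and $\lambda(\theta)$ by requiring that
\[
C_\theta(x)\coloneqq\varphi'(p_\theta(x))-Z(\theta)-\lambda(\theta)^\top\hat r(x)
\]
vanish at $x_0,\ldots,x_k$. This is a linear system whose matrix is invertible and independent of $\theta$, so $Z$ and $\lambda$ are $C^1$ by VI.

For rational $\theta$, the function $\partial_jC_\theta$ is affine in $\hat r$ on $\cX_0$ and vanishes at $x_0,\ldots,x_k$. It therefore vanishes on $\cX_0$. By continuity in $\theta$, it does so for every $\theta$. Thus, for $x\in\cX_0$, the value $C_\theta(x)$ is constant on each component of $\Theta$, which is \eqref{eq:family}. Part (a), applied to the component, shows that $R(\theta)$ is invertible.
\end{proof}

\begin{remark}\label{rem:form}
For connected $\Theta$, Theorem~\ref{thm:family} gives the equivalence in \cite[Th.~6]{DK} for every $k$. The statement there mentions neither connectedness nor the null set. Both must be understood, since (b) is false without them (see the Appendix). For counting measure the null set is empty.
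\end{remark}

The results on covariance and sufficiency \cite[Ths.~7 and~8]{DK} now follow. They involve the matrix $K(\theta)\coloneqq V_\theta[s_\theta]$. As explained in \cite{DK}, $G^{-1}KG^{-1}$ is the asymptotic covariance formula of the minimum Bregman divergence estimator, evaluated for the joint density.

\begin{corollary}\label{cor}
Assume I--IV.
\begin{itemize}
\item[(a)] If $\hat r$ attains the $\varphi$-CRLB, then, whenever $K(\theta)$ is defined,
\begin{equation}\label{eq:sandwich}
V_\theta[\hat r]=J(\theta)G(\theta)^{-1}K(\theta)G(\theta)^{-1}J(\theta)^\top .
\end{equation}
\item[(b)] If V and \eqref{eq:family} hold with $C$ constant, then $\hat r$ is sufficient and attains the $\varphi$-CRLB. It satisfies \eqref{eq:sandwich} whenever $V_\theta[\hat r]$ is defined.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take covariances under $p_\theta$ in Theorem~\ref{thm:bound}(ii). In (b), $\varphi'$ is strictly increasing, so $p_\theta$ is a.e.\ a measurable function of $\hat r$. Sufficiency follows from the Factorization Theorem \cite[Th.~6.2.6]{CB}, by which $T$ is sufficient if the densities have the form $g(T(x);\theta)h(x)$. Attainment is Theorem~\ref{thm:family}(a). Finally, $s_\theta$ is affine in $\hat r$, so $K(\theta)$ is defined when $V_\theta[\hat r]$ is.
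\end{proof}

\begin{example}
The motivating model of \cite{DK} is the Student family on $\mathbb{R}^n$,
\[
p_\theta(x)\propto\sigma^{-n}\Big[1+\frac{1}{\nu\sigma^2}\sum_{i=1}^n(x_i-\xi)^2\Big]^{-(\nu+n)/2},\qquad\theta=[\xi,\sigma^2]^\top .
\]
Let $\nu>2$, $\alpha=-2/(\nu+n)$ and $\varphi'(t)=(t^\alpha-1)/\alpha$. Then $\varphi'(p_\theta)$ is affine in $\hat r=[\frac1n\sum x_i,\frac1n\sum x_i^2]^\top$, with coefficients smooth in $\theta$. Locally uniformly in $\theta$, both $p_\theta$ and $|\nabla p_\theta|$ are $O((1+|x|)^{-\nu-n})$, which gives I and II. The escort density is $O((1+|x|)^{-\nu-n-2})$ and so has fourth moments, which gives III. The two components of $s_\theta$ are nonzero, one odd and one even about $(\xi,\ldots,\xi)$, which gives IV. By Corollary~\ref{cor}, $\hat r$ is sufficient and attains the bound, and \eqref{eq:sandwich} holds if $\nu>4$.
\end{example}

\section{Summary and Concluding Remarks}\label{sec:summary}

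We proved the $\varphi$-CRLB and characterized its attainment by comparing $\cR$ with $\cS_\theta$. The argument is simpler than the earlier ones in three places.

First, one orthogonal decomposition gives the bound and its equality condition on every support. It replaces the geometric derivation in \cite{DK}, and also the Cauchy--Schwarz derivation with its test vectors and its separate determination of a proportionality constant. This step is the classical least-squares proof carried over to the measure $\rho_\theta$, and we claim no new idea for it.

Second, attainment by a $\Bphi$-family follows from $\dim\cS_\theta\geq\dim\cR$. The proofs in \cite{Naudts04,Naudts08,DK} identify the escort mean through the derivative of $Z$ and then compute the information matrix of the family. Neither calculation is needed. Condition VII and the invertibility of $R(\theta)$, which are hypotheses for this direction in \cite{DK}, become conclusions.

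Third, the converse uses the same count, and then reads $Z$ and $\lambda$ off the density at $k+1$ points. A proof that integrates the equality condition must first show that its coefficients are integrable and, for $k>1$, deal with the choice of path. Interpolation raises neither question, and the proof is the same for all $k$.

\section*{Appendix: Details of Remark~\ref{rem:form}}

Take $\varphi'(t)=\log t$. Both models below satisfy I--VII and are smooth in $\theta$. In both, $\hat r$ attains the bound by Theorem~\ref{thm:family}(a), applied to each component of $\Theta$.

\medskip\noindent
\emph{The function $C$ may depend on the component.} Let $\cX=\{0,1,2\}$, $\hat r(x)=x$ and $\Theta=(0,1)\cup(2,3)$. Let $p_\theta\propto(1,e^\theta,e^{2\theta})$ on the first interval and $p_\theta\propto(1,2e^\theta,e^{2\theta})$ on the second. A single representation \eqref{eq:family} on $\Theta$ would make $p_\theta(1)^2/\big(p_\theta(0)p_\theta(2)\big)$ independent of $\theta$. This ratio is $1$ on the first interval and $4$ on the second.

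\medskip\noindent
\emph{The null set may be nonempty.} Let $p_\theta$ be the $N(\theta,1)$ density, $\theta\in\mathbb{R}$. Put $\hat r(x)=x$ for $x\neq0$ and $\hat r(0)=1$. If \eqref{eq:family} held at every $x$, then $\log p_\theta(1)-\log p_\theta(0)$ would equal the constant $C(1)-C(0)$. It equals $\theta-\frac12$.

\end{document}
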